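# Attaining the Pareto Frontier of Sparse Parity Learning: Exchange Rates for Data, Width, Time, and Luck

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that fails to learn can be given more data, more neurons, more iterations, or another random seed. For $k$-sparse parities on $n$ bits, Edelman, Goel, Kakade, Malach and Zhang (2023) proved a statistical query lower bound on the product of these resources. Their end-to-end upper bound misses it by a factor of at least $n^2$, and trades only width against data. We close the gap for 2-layer ReLU networks. Under their update rule, full-batch gradient descent with weight decay, we reduce width × sample size from at least $n^{k+1}$ to $n^{k-1+\alpha}$, for every $\alpha>0$. With gradient truncation and random perturbations, we match the lower bound in all four resources at once, up to a factor $O(k^5)$, and reach zero population loss. In particular, for fixed $k$, a network of constant width learns from $O(\log n)$ examples in $O(n^{k-1})$ steps.

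## 1 Introduction

Deep learning practice treats its resources as partly interchangeable. A wider model may need fewer examples, a longer run may rescue a narrow model, and a failed run may succeed when restarted. Lower bounds limit such substitutions, but they do not say whether training can carry them out. This leads to a basic question: *at what rate can gradient descent exchange one resource for another?*

We study this question for offline sparse parity, the setting of Edelman et al. (2023). Write $r$ for the width, $m$ for the sample size, $T$ for the number of steps, and $\delta$ for the success probability. When gradient precision is read as $m^{-1/2}$, their lower bound says that $rmT\gtrsim\delta n^{k-1}$. Their main theorem, for even $k$ and initial sparsity $s$, learns with
$$r\asymp (n/s)^k,\qquad m\asymp s^{k-1}n^2\log n .$$
The product $rm$ is never below order $n^{k+1}$, and neither time nor luck is traded. We make three contributions.

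**A better tradeoff under the same update rule.** Keeping their architecture, loss and update rule, and changing the initialization and schedule, we bring the exponent of $rm$ arbitrarily close to $k-1$. The result covers odd $k$ and sample sizes close to linear.

**A matching upper bound in four resources.** With two further operations, time becomes interchangeable with the other resources, and the sample size can be logarithmic. This result also allows $k$ to grow with $n$.

**Informal Theorem.** *Fix $k\ge2$ and $\delta\le0.99$, and let $r,T$ exceed suitable constants. A 2-layer ReLU network can be trained to learn $(n,k)$-parities with probability $\delta$:*

1. *by plain gradient descent, if $m\ge n^{1+\alpha}$ and $rm\ge\delta n^{k-1+\alpha}$;*
2. *by truncated and perturbed gradient descent, if $m\gtrsim\log n$ and $rmT\gtrsim\delta n^{k-1}\log n$.*

**One winning ticket is enough.** Representing a parity takes several neurons. If each had to be lucky separately, a small budget would yield only a high power of the optimal success probability. We show that one lucky neuron can pass the relevant coordinates to the others through the hinge loss.

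### 1.1 Related work

**Learning parities with narrow networks.** Barak et al. (2022) showed that the Fourier spectrum of majority exposes the relevant coordinates to a single ReLU neuron. Glasgow (2024) learned 2-parities from $\tilde O(n)$ examples. Kou et al. (2024) used $\tilde O(n^{k-1})$ examples and width $2^{\Theta(k)}$, with a thresholded sign update and activation $z^k$. These results concern the end of the frontier where data pays the whole cost. Suzuki et al. (2023) obtain linear sample size with exponential computation.

**Trading width for data.** Besides their main theorem, Edelman et al. show that one truncated step creates a good subnetwork when $r\approx n^s$ and $m\approx n^{k-s-1}$, for even $s<k$. They leave an end-to-end guarantee open. The closest later work is Singh, De Llanza and Buckley (2026). They use sparse tanh neurons containing $k-1$ relevant coordinates, and prove that one gradient of precision $\tau$ identifies the support at width $O_k(n^{k-1}\tau^2\log n)$. The support is decoded from the gradient transcript, and their width–time relation is a modelling hypothesis about fresh samples. The probe step in our Theorem 3 uses the same $k-1$ coordinate overlap. Our theorems concern the trained network and a single reused sample, and they also cover time, luck, and training without thresholds.

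**Beyond statistical queries.** With sufficiently precise gradients, specially built architectures can simulate general learning algorithms (Abbe and Sandon, 2020; Abbe et al., 2021). Barzilai and Shamir (2026) discuss the resulting limits of statistical query arguments. Our optimality claims refer to the model with inexact gradients defined below.

## 2 Background

### 2.1 Sparse parities

An unknown set $S\subseteq[n]$ has size $k\ge2$. Inputs $x$ are uniform on $\{\pm1\}^n$, with label $y=\chi_S(x)=\prod_{i\in S}x_i$. We write $\mathbb E$ for the population mean and $\hat{\mathbb E}$ for the mean over i.i.d. examples $x^1,\dots,x^m$. The indicator vector of a set $A$ is $\mathbf 1_A$, and $\Sigma=\sum_{i\in S}x_i$.

### 2.2 Networks and update rules

The network is $f(x)=\sum_{j\le r}u_j\sigma(w_j\cdot x+b_j)+\beta$, with $\sigma(z)=\max(z,0)$. Its hinge loss is $\mathcal L(f)=\mathbb E\max(0,1-yf(x))$, with empirical version $\hat{\mathcal L}$. Thus
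$$-\nabla\mathcal L=\mathbb E[\rho\nabla f],\qquad \rho=y\,\mathbb 1[yf<1].$$
The *activation pattern* of a neuron is $h(x)=\mathbb 1[w\cdot x+b>0]$.

*Plain gradient descent* is the rule
$$\theta\leftarrow(1-\lambda)\theta-\eta\nabla\hat{\mathcal L}. \tag{1}$$
As in Edelman et al., $\eta\ge0$ and $\lambda\in[0,1]$ may depend on the step and on the parameter group ($W$, $b$, $u$ or $\beta$). They do not depend on the neuron, the sample or $S$.

The *extended rule* is
$$\theta\leftarrow(1-\lambda)\theta-\eta\operatorname{trunc}_\gamma(\nabla\hat{\mathcal L})+\nu\theta'. \tag{2}$$
Here $\operatorname{trunc}_\gamma$ zeroes the entries of magnitude at most $\gamma$, as in their under-sparse theorem. The vector $\theta'$ is a fresh draw from the initial distribution, and $\nu\in\{0,1\}$. This last term is the shrink-and-perturb operation of Ash and Adams (2020). Both $\gamma$ and $\nu$ are scheduled like $\eta$.

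An estimate of $\nabla\mathcal L$ is *$\tau$-accurate* if the error in each coordinate $i$ is at most $\tau\max_x|\partial f(x)/\partial\theta_i|$.

## 3 Theory

We first state the lower bound in the form we will match, and then give the two upper bounds. All proofs are in Appendix A.

### 3.1 Lower bound: the frontier to be reached

The following restates the bound of Edelman et al. for the hinge loss. The argument goes back to Kearns (1998).

**Proposition 1.** *Suppose a randomized algorithm sees the target only through $T$ gradients of a width-$r$ network, each $\tau$-accurate. For some $S$ and some admissible errors, it achieves $\mathcal L\le1/4$ with probability at most*
$$\frac{((n+2)r+1)\,T\tau^{-2}+4}{\binom nk}.$$

### 3.2 Upper bounds: reaching the frontier

#### 3.2.1 "Data × width × luck" for plain gradient descent

**Theorem 2.** *Fix $k\ge2$ and $\alpha\in(0,1)$. There is $C=C(k,\alpha)$ with the following property. Let $n,r,T\ge C$ and $n^{1+\alpha}\le m\le n^{2k}$. There are a random initialization of width at most $r$ and a schedule for (1) such that, for every $S$, the last iterate satisfies*
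$$\mathcal L(f_T)\le C\Big(T^{-1/2}+\sqrt{n\log n/m}\Big)$$
*with probability at least $\min\{0.99,\ rm/n^{k-1+\alpha}\}$.*

Compared with the main theorem of Edelman et al., the product $rm$ falls by a factor of order at least $n^{2-\alpha}$. The number of steps for loss $\epsilon$ is still $O(\epsilon^{-2})$. For example, their small-data endpoint has $m\asymp n^2\log n$ and $r\asymp n^k$. Theorem 2 needs only $m=n^{1+\alpha}$ and $r=O(n^{k-2})$.

*Proof sketch.* Sampling noise has norm about $\sqrt{n/m}$, so overcoming it in one step wastes a factor of $n$. We instead look for a neuron whose sparse part contains only $k-2$ relevant coordinates. The other two begin in a small dense part and amplify each other, much as in Glasgow's analysis of XOR.

Two obstacles arise. First, successive steps reuse the data. We give each neuron a few very large weights, which divide the sample into blocks. As the bias decays, the ReLU threshold moves into blocks the neuron has never seen. Second, high-order Fourier coefficients of a halfspace are unstable when its weights lie near a lattice. The sampling noise from an unseen block removes this structure.

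#### 3.2.2 "Data × width × time × luck" for the extended rule

**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. Let $k\ge2$, $n,r\ge Ck$, $T\ge C^k$ and $\tau\le C^{-k}$. There are a random sparse initialization of width at most $r$ and a schedule for (2) such that, for every $S$, we have $\mathcal L(f_T)=0$ with probability at least*
$$\min\left\{0.99,\ \frac{c}{k^5}\cdot\frac{nrT}{\tau^2\binom nk}\right\}.$$
*This holds for full-batch training on one sample of size $m\ge Ck\tau^{-2}\log n$. It also holds when the gradients are arbitrary $\tau$-accurate estimates. Without perturbations ($\nu\equiv0$), it holds with the factor $T$ deleted.*

By Proposition 1, no algorithm using $\tau$-accurate gradients improves this probability by more than a factor $O(k^5)$. For fixed $k$, the best achievable success probability is therefore
$$\Theta_k\big(\min\{1,\ rT/(\tau^2n^{k-1})\}\big).$$

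One special case is $r=O(1)$, $m=O(\log n)$, $T=O(n^{k-1})$. Another is $r=O(n^a)$, $m=O(n^{k-1-a}\log n)$, $T=O(1)$, for any real $a\in[0,k-1]$ and without perturbations. The latter achieves the under-sparse exponents of Edelman et al. end to end, from a different initialization.

*Proof sketch.* Training proceeds in rounds of five steps. A neuron containing $k-1$ relevant coordinates acquires the missing one, and then discards its irrelevant coordinates. Unsuccessful neurons decay to zero and receive new supports from the perturbation. The schedule cannot tell which neurons have succeeded, so the successful ones must survive the same decay. They do so by entering a periodic orbit on which the gradient rebuilds them.

**Remark on the perturbation.** Singh et al. show, in their oracle model, that a learner which stays still under zero feedback needs a large initial width however long it runs. The perturbation lets time take the place of that width.

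## 4 Conclusion

The statistical query frontier for sparse parity can be reached by training a 2-layer ReLU network, however the cost is divided among precision, width, time and luck. Plain gradient descent already comes within $n^\alpha$ of its data, width and luck tradeoff once $m\ge n^{1+\alpha}$.

**Limitations.** The initializations and schedules are designed for the analysis and use knowledge of $k$. The constants are not optimized, and we report no experiments. Theorem 2 meets Proposition 1 under the customary reading $\tau^{-2}\approx m$; we prove no lower bound for exact empirical gradients. We do not know whether rule (1) alone can trade time for width at the optimal rate.

# Appendix

## A Proofs

### A.1 The lower bound

*Proof of Proposition 1.* Write $\rho=\rho_0+y\rho_1$, where $\rho_0,\rho_1$ are functions of $f(x)$ and $|\rho_1|\le1$. The adversary returns $-\mathbb E[\rho_0\,\partial_if]$ whenever this is admissible, and the true derivative otherwise.

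Fix the algorithm's coins and run it on these target-independent answers. An answer is inadmissible for $S$ only if $|\mathbb E[\chi_S\rho_1\partial_if]|>\tau\max_x|\partial_if|$. By Parseval, this happens for at most $\tau^{-2}$ sets. There are at most $((n+2)r+1)T$ answers.

For all remaining sets, the algorithm returns the same predictor. Loss at most $1/4$ forces its sign to have correlation at least $1/2$ with $\chi_S$, which is possible for at most four sets. Now average over the coins and over $S$. ∎

### A.2 Scouts, readouts, and tickets

We call the settings of Theorems 2 and 3 *plain* and *extended*. In the plain setting $n\to\infty$, and asymptotic notation is uniform in everything except $k$ and $\alpha$. In the extended setting, hidden constants are absolute.

Both constructions start with $\beta=0$ and two kinds of neurons.

- There are at most $r-2k$ *scouts*. Each has output weight $\varsigma u_0$, where $u_0>0$ and $\varsigma\in\{\pm1\}$ is fixed. We will have $\varsigma=1$ whenever $k\le3$.
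- There are $2k$ *readouts*, indexed by $(\pm,i)$ for $i\in[k]$. They have zero input weights and output weight $\pm u_0$. Their biases are initialized so as to equal $Bi$ after any scheduled decay.

First-layer learning rates are quoted in units of $1/u_0$, and first-layer thresholds in units of $u_0$. So an untruncated step of rate $\eta$ adds $\eta\operatorname{sgn}(u_j)\hat{\mathbb E}[\rho h_jx]$ to $w_j$. Hyperparameters that are not mentioned are zero.

Training begins with a *search*, which updates only the first layer. Its schedule, in these units, does not depend on $u_0$ or $B$. Gradient entries are at most 2 in these units. Hence a deterministic number $D$ bounds $\|w\|_1+|b|$ for scouts, and $\|w\|_1$ for readouts, throughout the search. Set
$$B=16rD,\qquad u_0=8/B.$$
In both searches, the readout biases will receive no gradient contribution. The readouts are then active everywhere, and their biases cancel in pairs. It follows that $|f|\le u_0rD=1/2$, so **$\rho=y$ throughout the search**.

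Scouts receive independent random sets called *tickets*. Each ticket is *good* with probability $q$, *bad* with probability $q'$, and otherwise *blank*. A draw is *favorable* if it has no bad ticket and between 1 and 100 good ones.

**Lemma 4.** *Suppose $q'\le10^{-5}q$, and training succeeds with probability at least $0.999$ given any favorable draw of at most $12/q$ tickets. If the budget allows $\bar N$ tickets (scouts × rounds), then success probability $\min\{0.99,\bar Nq/7\}$ is achievable.*

*Proof.* Remove scouts or rounds one at a time until the number $N$ of tickets satisfies $Nq\le12$. Each removal at most halves $N$, so either $N=\bar N$ or $Nq>6$. The draw is favorable with probability at least
$$1-e^{-Nq}-N^2qq'-\frac{(Nq)^{101}}{101!}\ge0.998\,(1-e^{-Nq}),$$
using $1-e^{-t}\ge t/13$ on $[0,12]$. Finally, $0.997(1-e^{-t})$ is at least $t/7$ for $t\le6$, and at least $0.99$ for $t\ge6$. ∎

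The plain setting needs two facts about the sample. Put $\xi=\sqrt{n\log n/m}=o(1)$.

**Lemma 5.** *In the plain setting, the following hold with probability $1-o(1)$.*

1. *For every function $\varphi$ of $x_S$ with $|\varphi|\le1$, the error $(e,e_0)=(\hat{\mathbb E}-\mathbb E)[\varphi\cdot(x,1)]$ satisfies $\|e\|_2+|e_0|+\max_a|e\cdot x^a|=O(\xi)$.*
2. *For every $J\subseteq[m]$ and all signs, $\|\sum_{a\in J}\pm x^a\|_2^2=O\big(|J|(n+|J|\log m)\big)$.*

*Proof.* For (1), it suffices by linearity to treat the $2^k$ indicators of values of $x_S$. Hoeffding's inequality bounds $e_0$ and each coordinate of $e$ by $O(\sqrt{\log n/m})$. In $e\cdot x^a$, example $a$ contributes at most $2n/m$. Given $x^a$, the other contributions are independent, centered, and sub-Gaussian with parameter $O(\sqrt n/m)$. Take a union bound over $a$.

For (2), fix $J\neq\emptyset$ and the signs. The sum $V$ has independent coordinates, each a sum of $|J|$ random signs. Hence $\mathbb E\exp(\|V\|_2^2/(4|J|))\le2^{n/2}$. Apply Markov's inequality and a union bound over the at most $(2m)^{|J|}$ choices of each size. ∎

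### A.3 From one winner to an end-to-end result

Let $\mathcal X$ be the training set in the plain setting, and the whole cube in the extended setting. A scout is *idle* if $w=0$ and $b<0$. It is a *winner* if $h(x)=\mathbb 1[x_S=\mathbf 1]$ on $\mathcal X$.

In the plain setting, we assume the conclusions of Lemma 5. In the extended setting, we assume the following condition, which $\tau$-accurate gradients satisfy.

> **(A)** First-layer gradient errors are at most $\tau$, in units of $u_0$. Whenever all features depend only on $x_S$, the error for an output parameter is at most $2^k\tau$ times the maximum of its feature.

**Lemma 6.** *Suppose the search ends with between 1 and 100 winners, and all other scouts idle. There is a fixed schedule for the remaining $T'\ge T/2$ steps that gives loss $O(T^{-1/2}+\xi)$ in the plain setting, and loss zero in the extended setting.*

*Proof.* Thresholds below apply only in the extended setting. Idle scouts have zero gradient and stay idle.

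*Step 1: amplify the winners.* Take $\lambda_W=1$, $\eta_W=2^kB$, $\eta_b=2^{k-1}B$ and $\gamma=2^{-k-1}$. A winner has $\mathbb E[yh\cdot(x,1)]=2^{-k}(\mathbf 1_S,1)$, and its old bias has magnitude at most $B/16$. Its new preactivation on $\mathcal X$ is therefore
$$\varsigma B\big(\Sigma+\tfrac12+\mathrm{err}\big),\qquad|\mathrm{err}|\le\tfrac14 .$$
In the extended setting, the readouts do not move. In the plain setting, their preactivations on $\mathcal X$ become $B(i+O(\xi))$, so together they contribute $O(\xi)$ to $f$.

Since $u_0B=8$, we have $\varsigma f>1$ where $\varsigma(\Sigma+\frac12)>0$, and $|f|<1$ elsewhere on $\mathcal X$. Thus, on $\mathcal X$,
$$\rho=y-\varsigma\mathbb 1_{\mathcal M},\qquad \mathcal M=\{y=\varsigma,\ \varsigma(\Sigma+\tfrac12)>0\}.$$
By symmetry,
$$\mathbb E[(y-\varsigma\mathbb 1_{\mathcal M})x]=-g\mathbf 1_S,\qquad g=\tfrac1k\mathbb E[|\Sigma|\mathbb 1_{\mathcal M}].$$
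The set $\mathcal M$ contains a point with $\Sigma\ne0$. For $\varsigma=1$, take $\Sigma=k$. For $\varsigma=-1$ we have $k\ge4$, and one of $\Sigma=-k$ and $\Sigma=2-k$ works. So $g\ge2^{-k}/k$.

*Step 2: broadcast.* Take $\lambda_W=1$, $\eta_W=B/g$ and $\gamma=g/2$. In the same step, erase the output weights with $\lambda_u=1$. The first layer is frozen from now on.

Let $\phi(x)$ list the constant 1 and the outputs of the readouts and winners, the latter two divided by $B$. Define $\bar\phi$ in the same way, but with population means in Step 2 and with readout biases exactly $Bi$. Then $\bar\phi$ depends only on $x_S$, and its readout coordinates are $\sigma(i\mp\Sigma)$.

- In the plain setting, each $\rho h$ in Step 2 agrees on $\mathcal X$ with a function of $x_S$, whose population mean we use in $\bar\phi$. Lemma 5(1) gives $\|\phi-\bar\phi\|_2=O(\xi)$, both on $\mathcal X$ and in expectation over a fresh input.
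- In the extended setting, truncation removes every coordinate outside $S$. So $\phi$ itself depends only on $x_S$, and its readout coordinates are within $k\tau/g$ of those of $\bar\phi$.

There is a continuous piecewise linear function of $\Sigma\in[-k,k]$ that equals $3y$ at every attained value, has slopes at most 6 in magnitude, and has breakpoints only at nonzero integers. For odd $k$, interpolate linearly. For even $k$, first give $\pm1$ the value required at 0. This function is a combination of 1 and the $\sigma(i\pm\Sigma)$ with coefficients $O(k^2)$, since $\sigma(k+\Sigma)=k+\Sigma$ supplies the linear term.

Let $z^*$ be its coefficient vector. For a deterministic $G=2^{O(k)}$, we have on $\mathcal X$
$$\|z^*\|_2\le G,\qquad\|\phi\|_2\le G,\qquad y\,z^*\!\cdot\phi\ge2 .$$

*Step 3: fit the output layer.* We use the perceptron potential (Novikoff, 1962). Write $f=z\cdot\phi$, starting from $z=0$. With the unnormalized rates $\eta_\beta=\eta$ and $\eta_u=\eta/B^2$, the update direction for $z$ is the mean of $y\phi\,\mathbb 1[yf<1]$.

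In the extended setting, let $p=\Pr[yf<1]$, so that $p=0$ or $p\ge2^{-k}$. Truncate at $2^k\tau G$ in the coordinates $z$. If $p=0$, the loss is zero and (A) shows that $z$ no longer moves. Otherwise, the truncated direction has error of norm at most
$$2^{k+1}\tau G\sqrt{2k+101}\le2^{-k}/(4G).$$
Take $\eta=2^{-k}/(8G^2)$. While $\|z-z^*\|_2\le G$, one step changes $\|z-z^*\|_2^2$ by at most
$$-2\eta p+\tfrac12\eta2^{-k}+4\eta^2G^2\le-\eta2^{-k}.$$
So $p=0$ within $8\cdot4^kG^4\le T'-2$ steps.

In the plain setting, let $p_t$ be the fraction of examples with $yf<1$ at step $t$. Put $\Delta^2=2^{k+2}G^4/(T'-2)\le1$ and $\eta=\Delta/G^2$. If $z^\circ$ has margin at least $1+\Delta$ on $\mathcal X$, then
$$\|z_{t+1}-z^\circ\|_2^2-\|z_t-z^\circ\|_2^2\le-2\eta\Delta p_t+\eta^2G^2p_t^2\le-\eta\Delta p_t. \tag{3}$$
Taking $z^\circ=z^*$ shows that all iterates have norm at most $2G$, and that $p_t\le2^{-k-2}$ for some $t$.

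By Lemma 5(1), every value of $x_S$ has frequency at least $2^{-k-1}$. Each value therefore occurs in an example on which $z_t$ has margin at least 1. Comparing with $\bar\phi$, all training margins of $z_t$ are at least $1-O(\xi)$.

Now apply (3) from step $t$ onward with $z^\circ=z_t+C'(\Delta+\xi)z^*$, for a large constant $C'$. All later iterates stay within $O(\Delta+\xi)$ of $z^\circ$. So the last iterate has margin at least $1-O(\Delta+\xi)$ on $\mathcal X$, and hence against $\bar\phi$ at every value of $x_S$. Its population loss is at most
$$O(\Delta+\xi)+2G\,\mathbb E\|\phi-\bar\phi\|_2=O(T^{-1/2}+\xi).\qquad∎$$

### A.4 Feature selection with plain gradient descent

#### A.4.1 Initialization and schedule

Put
$$M=\lceil5k/(2\alpha)\rceil,\qquad L=n^{1/(2M)},\qquad P_t=L^{t-M},$$
so that $P_0=n^{-1/2}$, $P_M=1$ and $L^{5k}\le n^\alpha$. Define
$$m_\ell=nL^3P_\ell^{-2(k-2)}=n^{k-1}L^{3-2\ell(k-2)}.$$
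Let $\ell$ be the least element of $\{0,2,3,\dots,M-1\}$ with $m_\ell\le m$. It exists because $m_{M-1}=nL^{2k-1}\le n^{1+\alpha}$.

Each scout receives one ticket $A$.

- If $\ell=0$, then $A=\emptyset$ and every ticket is good.
- If $\ell\ge2$, then $A$ is uniform of size $s=\lfloor nL^{-2\ell-1}\rfloor$. It is good if $|A\cap S|=k-2$, and bad if $|A\cap S|>k-2$.

In the second case $s\to\infty$, $s=o(n)$ and $sP_\ell^2\le1/L$. Thus $q=\Theta(L^{-(2\ell+1)(k-2)})$ and $q'=o(q)$. Minimality of $\ell$ gives $m<m_{\ell-2}$, so
$$q=\Omega\big(mn^{1-k}L^{7-5k}\big)=\Omega\big(L^7m/n^{k-1+\alpha}\big). \tag{4}$$
Fix a favorable draw with at most $12/q\le n^k$ scouts.

Let $\varsigma=1$. Draw one uniform set $Q$ of size $4M$, shared by all scouts. A scout has weights $w=n\mathbf 1_Q+v$, where initially $v$ equals
$$v^0=P_0\mathbf 1+P_\ell\mathbf 1_A .$$
*Block $d$* consists of the examples having exactly $d$ entries $-1$ in $Q$. Its probability is $\pi_d=\binom{4M}d2^{-4M}$.

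With probability $1-o(1)$, we have $Q\cap S=\emptyset$ and every block has size $(\pi_d+o(1))m$. Condition on such a $Q$ and on the $Q$-coordinates of all examples. The remaining coordinates are still independent and uniform.

Let $\Phi$ be the standard normal distribution function. Fix $b_0<0$ with $\Phi^{(k-1)}(b_0)>0$; every sufficiently negative constant works. Put $c_t=\pi_{2t+1}\Phi^{(k-1)}(b_0)$ and $R_t=P_{\max(t,\ell)}$. Stage $t=0,\dots,M-1$ has two steps.

| Step | Scout bias during the step | Rate for $W$ |
|---|---|---|
| Dither | $-n(4M-4t-1)$ | $\eta_*=\sqrt{m/n}/\log n$ |
| Signal | $-n(4M-4t-2)+b_0$ | $\eta_t=L/(c_tR_t^{k-2})$ |

The last signal step also uses $\lambda_W=1$ and moves the bias to $1-k$. The biases are negative and increasing, so weight decay alone produces them.

On block $d$, the preactivations in the two steps are
$$n(4t+1-2d)+v\cdot x\qquad\text{and}\qquad n(4t+2-2d)+v\cdot x+b_0 .$$
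Suppose $\|v\|_1=O(\sqrt n)$. In the dither step, the scout is then active exactly on blocks $0,\dots,2t$. In the signal step, it is also active on those examples of block $2t+1$ with $v\cdot x+b_0>0$. So long as this norm bound holds, **each step reads one new block, which is independent of the scouts' past**.

#### A.4.2 Fourier coefficients of a scout

Call $v$ *regular* if

- $v_i=(1+o(1))v_i^0$ for $i\notin S\cup Q$;
- $v_i=o(1)$ for $i\in Q$;
- $0<v_i\le2/L$ for $i\in S$.

Regularity implies $\|v\|_2=1+o(1)$, $\|v\|_\infty=o(1)$ and $\|v\|_1=O(\sqrt n)$.

Split the complement of $S\cup Q\cup A$ into sets $I_1,I_2$ of size at least $n/3$. Put $\psi_j(\omega)=\prod_{i\in I_j}|\cos(\omega v_i)|$. We need a condition of Cramér type:
$$\int_{\sqrt n}^\infty\omega^k\psi_j(\omega)e^{-\omega^2/(2m)}\,d\omega\le\frac1n\qquad(j=1,2). \tag{5}$$

**Lemma 7.** *If a scout has been regular so far, then (5) holds after a dither step, except with probability smaller than any power of $1/n$.*

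*Proof.* Condition on the earlier blocks and on the $S$-coordinates of block $2t$. For $i\in I_j$, the new $v_i$ is a fixed number plus $\eta_*/m$ times a sum of $m'=\Theta(m)$ random signs. These sums are independent across $i$.

For $\sqrt n\le\omega\le\sqrt m\log n$, we have $2\omega\eta_*/m\le2/\sqrt n$ and $\omega^2\eta_*^2/m\ge1/\log^2n$. Hence
$$\mathbb E\cos^2(\omega v_i)\le\tfrac12+\tfrac12\cos^{m'}(2\omega\eta_*/m)\le1-\Omega(1/\log^2n).$$
It follows that $\mathbb E\psi_j(\omega)\le\exp(-\Omega(n/\log^2n))$ on this range. The range $\omega>\sqrt m\log n$ contributes at most $m^{O(1)}e^{-\Omega(\log^2n)}$ to the integral. Apply Markov's inequality. ∎

**Lemma 8.** *Let $v$ be regular and satisfy (5). Let $Z=b+\sum_{i\notin Q}v_ix_i$ with $b=b_0+o(1)$. If $U=S$, or $U=S\triangle\{i\}$ with $i\notin Q$, then*
$$\mathbb E\big[\chi_U\mathbb 1[Z>0]\big]=\big(\Phi^{(|U|)}(b_0)+o(1)\big)\prod_{i\in U}v_i+O(m^{-1/2}).$$

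*Proof.* For $0\le\omega\le\sqrt n$, regularity and the bound $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$ give $\psi_j(\omega)\le e^{-\omega^2/7}$.

Replacing $\mathbb 1[Z>0]$ by $\Phi(\sqrt mZ)$ costs at most
$$\mathbb Ee^{-mZ^2/2}=\frac1{\sqrt{2\pi m}}\int_{\mathbb R}\mathbb E[e^{\mathrm i\omega Z}]\,e^{-\omega^2/(2m)}d\omega=O(m^{-1/2}),$$
where we used $|\mathbb Ee^{\mathrm i\omega Z}|\le\psi_1(\omega)$ and (5). Fourier inversion gives
$$\mathbb E[\chi_U\Phi(\sqrt mZ)]=\frac1\pi\int_0^\infty\sin\!\Big(\omega b+\frac{\pi|U|}2\Big)\prod_{i\in U}\sin(\omega v_i)\prod_{i\notin U\cup Q}\cos(\omega v_i)\;e^{-\omega^2/(2m)}\frac{d\omega}\omega .$$

Divide by $\prod_{i\in U}v_i$. The set $U$ misses some $I_j$, so the integrand is bounded by $\omega^{|U|-1}\psi_j(\omega)e^{-\omega^2/(2m)}$. By (5), the range $\omega>\sqrt n$ contributes $o(1)$.

On the remaining range, the integrand is dominated by $\omega^{|U|-1}e^{-\omega^2/7}$. For each fixed $\omega$ it converges, uniformly over regular $v$, to
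$$\sin(\omega b_0+\pi|U|/2)\,\omega^{|U|-1}e^{-\omega^2/2}.$$
This function integrates to $\pi\Phi^{(|U|)}(b_0)$. ∎

#### A.4.3 Amplification and cleanup

**Lemma 9.** *With probability $1-o(1)$, every scout ends the $M$ stages with weights $\bar w+e$, where $\|e\|_2^2=O(\log n/L)$ and $\bar w$ is supported on $S$. On $S$, the entries of $\bar w$ are $1+o(1)$ for good scouts and $o(1)$ for blank scouts.*

*Proof.* Let $\zeta=\sqrt{\log n/m}$. Since $m\ge m_\ell$,
$$\eta_*\zeta=o(P_0),\qquad\eta_t\zeta=O\big(P_0\sqrt{\log n/L}\big)=o(P_0). \tag{6}$$
We prove by induction that, at the start of stage $t$:

- every scout is regular;
- a good scout has two coordinates in $S$ equal to $(1+o(1))P_t$, and the other $k-2$ equal to $(1+o(1))R_t$;
- a blank scout has $v_i=(1+o(1))v_i^0$ on $S$.

These hold at $t=0$. There are constantly many stages, so the $o(1)$ terms may be composed.

A fully active block contributes a centered vector to the gradient. By Hoeffding's inequality, its entries are $O(\zeta)$. By (6), the dither step preserves the three properties. By Lemma 7, it also establishes (5) for every scout.

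In the signal step, block $2t+1$ is independent of $v$. Apply Lemma 8 to each of its examples, with $b=b_0+\sum_{i\in Q}v_ix_i$. Then apply Hoeffding's inequality, with a union bound over scouts and coordinates. The increment of $v_i$ is $O(\eta_t\zeta)$ plus
$$\begin{cases}
(1+o(1))\,LR_t^{2-k}\prod_{j\in S\setminus\{i\}}v_j,& i\in S,\\[2pt]
O\big(\eta_t\prod_{j\in S}v_j\big),& i\in Q,\\[2pt]
O\big(\eta_tv_i\prod_{j\in S}v_j\big),&\text{otherwise.}
\end{cases}$$

For a good scout, the two distinguished coordinates gain $(1+o(1))P_{t+1}$. The other coordinates of $S$ gain $(1+o(1))LP_t^2/R_t+o(P_0)$. If $t<\ell$, this is $o(R_t)$, and $R_{t+1}=R_t$. If $t\ge\ell$, it is $(1+o(1))R_{t+1}$.

A blank scout has at least three coordinates of $S$ outside $A$, and $\ell\ge2$. Each of its coordinates in $S$ therefore gains $O(LP_0^2/P_\ell)+o(P_0)=o(P_0)$.

For every scout, $\eta_t\prod_{j\in S}v_j=O(LP_t^2)=O(1/L)$. So the coordinates outside $S$ stay regular. This proves the induction up to $t=M-1$.

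In the last signal step, $\lambda_W=1$ replaces $w$ by its increment. Since $M-1\ge\ell$ and $P_M=1$, the entries on $S$ are as claimed. The remaining entries have norm $O(1/L+\sqrt n\,\eta_{M-1}\zeta)$, and (6) completes the proof. ∎

The search ends with $\lceil1/\alpha\rceil+1$ *cleanup* steps. They use $\lambda_W=1$ and $\eta_W=2^k$, with the bias held at $1-k$.

**Lemma 10.** *Given the conclusions of Lemmas 5 and 9, cleanup makes every good scout a winner and every blank scout idle.*

*Proof.* Define the ideal pattern $h^*$ to be $\mathbb 1[x_S=\mathbf 1]$ for a good scout, and 0 for a blank one. These are the patterns of the preactivations $\Sigma+1-k$ and $1-k$, which have magnitude at least 1. Put $w^*=2^k\hat{\mathbb E}[yh^*x]$. On the sample, both $\bar w$ and $w^*$ reproduce the ideal preactivation up to $o(1)$; for $w^*$ this is Lemma 5(1).

Suppose the current weights are $\bar w+e$ or $w^*+e$, with $\|e\|_2^2\log m=o(1)$. Let $J$ be the set of examples where $h\ne h^*$. Then $|e\cdot x^a|\ge1/2$ for $a\in J$. Summing over $J$ and using Lemma 5(2) gives
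$$|J|=O\big(\|e\|_2^2\,(n+|J|\log m)\big).$$
So $|J|=O(n\|e\|_2^2)$ and $|J|\log m\le n$. The next weight vector is
$$w^*+\frac{2^k}m\sum_{a\in J}\pm x^a .$$
By Lemma 5(2) again, its distance from $w^*$ is $O(n/m)\|e\|_2=O(n^{-\alpha})\|e\|_2$.

After $\lceil1/\alpha\rceil$ steps, the error has norm $O(1/n)$, which forces $J=\emptyset$. One more step gives exactly $w^*$. This is a winner for a good scout, and zero for a blank one. ∎

*Proof of Theorem 2.* The search takes $O(1)\le T/2$ steps. Given a favorable draw, Lemmas 5, 9, 10 and 6 give the stated loss with probability $1-o(1)$. By Lemma 4, success probability $\min\{0.99,(r-2k)q/7\}$ is achievable. If $\ell=0$, then $q=1$ and this equals $0.99$. Otherwise, use (4) and $L\to\infty$. ∎

### A.5 Feature selection with truncation and perturbation

#### A.5.1 Fourier coefficients of a biased majority

For a ticket size $s$, put
$$\vartheta=\Big\lfloor\tfrac38\sqrt{s/(k-1)}\Big\rfloor+\tfrac12,\qquad F_d(j)=\mathbb E\big[x_1\cdots x_j\,\mathbb 1[x_1+\dots+x_d>\vartheta]\big].$$
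Write $\kappa=|F_s(k-1)|$ and $\kappa'=|F_{s+1}(k-1)|$. The next lemma is a version of the Fourier gap of Barak et al. (2022). The bias allows odd $k$.

**Lemma 11.** *There are absolute constants $C_1,c_1>0$ such that, if $s\ge C_1k$:*

1. *$F_s(k-1)$ and $F_{s+1}(k-1)$ have a common sign $\varsigma$, which is positive for $k\le3$;*
2. *$\min(\kappa,\kappa')^2\ge c_1k^{-2}\binom s{k-1}^{-1}$;*
3. *$|F_{s+1}(k+1)|\le\kappa'/4$;*
4. *$\kappa'$ and $|F_{s+1}(k)|$ are at most $2^{-k}/(4k)$.*

*Proof.* Let $d\in\{s,s+1\}$, and choose the integer $a\in\{\vartheta\pm\frac12\}$ with $d-a$ odd. For odd integers $z$, we have $\operatorname{sgn}z=\frac2\pi\int_0^{\pi/2}\frac{\sin z\omega}{\sin\omega}d\omega$. Taking $z=\sum_{i\le d}x_i-a$ gives, for $j\ge1$,
$$F_d(j)=\frac1\pi\int_0^{\pi/2}\sin\!\Big(\frac{j\pi}2-a\omega\Big)\sin^{j-1}\!\omega\,\cos^{d-j}\!\omega\;d\omega .$$

Now let $j=k-1$. The weight $\frac1\pi\sin^{j-1}\omega\cos^{d-j}\omega$ has total mass $\mathcal I=\frac1{2\pi}\mathrm B(\frac j2,\frac{d-j+1}2)$, where $\mathrm B$ is the Beta function. Under the normalized weight, $Y=\sin^2\omega$ has the corresponding Beta law.

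Put $\mu^2=\mathbb EY=j/(d+1)$. Then $\mathbb EY^2\le3\mu^4$, and $a\mu\in[\frac14,\frac12]$ when $C_1$ is large. Hölder's inequality gives $\mathbb EY^{1/2}\ge\mu/\sqrt3$ and $\mathbb EY^{3/2}\le\sqrt3\mu^3$. Since $\sqrt Y\le\omega\le\frac\pi2\sqrt Y$,
$$\mathbb E\cos a\omega\ge1-\frac{\pi^2}8(a\mu)^2>\frac12,\qquad
\mathbb E\sin a\omega\ge\frac{a\mu}{\sqrt3}-\frac{\sqrt3\pi^3}{48}(a\mu)^3\ge\frac1{14}.$$
The factor $\sin(j\pi/2-a\omega)$ is $\pm\cos a\omega$ or $\pm\sin a\omega$. Its sign depends only on $j$, and is positive for $j=1,2$. This proves (1), and shows $|F_d(j)|\ge\mathcal I/14$.

Stirling's formula gives $\mathrm B(t,t')^2=\Omega(t^{-1/2})\,\mathrm B(2t,2t')$ for $t,t'\ge\frac12$. Also $\mathrm B(j,d-j+1)=1/(j\binom dj)$ and $\binom dj\le2\binom sj$. This proves (2).

For $d=s+1$, the integral formula gives
$$|F_d(k+1)|\le\mathcal I\,\mathbb E\frac Y{1-Y}=\mathcal I\,\frac{k-1}{s-k+1},$$
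which proves (3). Finally, Parseval gives $F_d(j')^2\le\binom d{j'}^{-1}\le C_1^{-j'}$ for $j'\in\{k-1,k\}$. This proves (4). ∎

#### A.5.2 Initialization and schedule

Let $s_{\max}=\lfloor kn/(k+10^5)\rfloor$. Let $s$ be the largest integer at most $s_{\max}$ such that
$$\binom s{k-1}\le\frac{c_1}{16k^4\tau^2}.$$
The assumptions $n\ge Ck$ and $\tau\le C^{-k}$ ensure that $s\ge C_1k$. Lemma 11 then gives
$$\tau\le\frac{\min(\kappa,\kappa')}{4k}\le\frac{2^{-k}}{16k^2}. \tag{7}$$

A scout starts at $(w,b)=(\mathbf 1_A,-\vartheta)$, where $A$ is uniform of size $s$. Its output sign $\varsigma$ comes from Lemma 11. The ticket is good if $|A\cap S|=k-1$, and bad if $S\subseteq A$. Thus
$$q=\frac{(n-s)\binom s{k-1}}{\binom nk},\qquad\frac{q'}q=\frac{s-k+1}{k(n-s)}\le10^{-5}.$$
If $s<s_{\max}$, then maximality of $s$, together with $\binom{s+1}{k-1}\le2\binom s{k-1}$ and $n-s\ge n/k$, gives
$$q=\Omega\Big(\frac n{k^5\tau^2\binom nk}\Big). \tag{8}$$
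If $s=s_{\max}$, then $k(n-s)=O(s)$, and
$$q\ge q'=\prod_{i<k}\frac{s-i}{n-i}\ge\exp\Big(-\frac{k(n-s)}{s-k}\Big)=\Omega(1). \tag{9}$$

Put $\Lambda_0=4(s+\vartheta+1/\kappa)$. The search has at most $\lfloor T/10\rfloor$ rounds, each of the following form.

| Step | Update of $W$ | Update of $b$ |
|---|---|---|
| Probe | $\eta=1/\kappa$, $\gamma=\kappa/2$ | none |
| Commit | $\lambda=1$, $\eta=\frac{\vartheta}{(k-1)\kappa'}$, $\gamma=\kappa'/2$ | $\lambda=\nu=1$, $\eta=\vartheta/\kappa'$, $\gamma=2^{-k-1}$ |
| Hold (three times) | $\lambda=1$, $\eta=2^k\Lambda_0$, $\gamma=2^{-k-1}$ | $\lambda=\nu=1$, $\eta=(k-1)2^k\Lambda_0$, $\gamma=2^{-k-1}$ |

The third hold step also has $\nu_W=1$, which adds a new ticket to every scout. The last round stops after its commit step.

Initial biases are deterministic, so $\lambda_b=\nu_b=1$ restores their initial values before the gradient is added. Readouts have zero population gradient, and truncation leaves them unchanged.

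#### A.5.3 Finding and keeping a winner

**Lemma 12.** *Given a favorable draw and (A), the search ends with between 1 and 100 winners, and all other scouts idle.*

*Proof.* Say that a scout is in *state* $(\epsilon_1,\epsilon_2)\in\{\pm1\}^2$ if, for some $\Lambda>0$, its preactivation is
$$\Lambda\big(\epsilon_1\Sigma+\epsilon_2(k-1)+\mathrm{err}(x)\big),\qquad\max_x|\mathrm{err}(x)|<1 .$$
Since $\epsilon_1\Sigma+\epsilon_2(k-1)$ is an odd integer, the state determines the activation pattern. A scout in state $(1,-1)$ is a winner.

*A blank ticket.* Suppose a scout begins a round at $(\mathbf 1_A,-\vartheta)$ with $A$ blank. Its pattern ignores at least two coordinates of $S$, so its population gradient is zero. The probe leaves it unchanged, and the commit makes it idle. It begins the next round with a new ticket and bias $-\vartheta$.

*A good ticket.* Suppose instead that $S\setminus A=\{i^*\}$. Then $\varsigma\mathbb E[yhx]$ equals $\kappa$ at $i^*$, and zero elsewhere. The probe sets $w_{i^*}$ to within $\tau/\kappa\le1/8$ of 1. Because $\vartheta$ is a half-integer, the pattern becomes exactly $\mathbb 1[\sum_{i\in A\cup S}x_i>\vartheta]$.

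In the commit step, the population direction equals $\kappa'$ on $S$. It has magnitude at most $\kappa'/4$ on $A\setminus S$, and vanishes elsewhere. Its bias entry has magnitude $|F_{s+1}(k)|$. By Lemma 11 and (7), only the entries in $S$ survive truncation. The scout enters state $(1,-1)$, with $\Lambda=\vartheta/(k-1)$ and error at most $k\tau/\kappa'\le1/4$.

*A scout already in a state.* Its pattern is
$$h=\tfrac{1+\epsilon_2}2-\epsilon_2\mathbb 1[x_S=-\epsilon_1\epsilon_2\mathbf 1].$$
Therefore
$$\varsigma\,\mathbb E[yh\cdot(x,1)]=2^{-k}\varsigma(-\epsilon_1\epsilon_2)^k\,(\epsilon_1\mathbf 1_S,\,-\epsilon_2).$$
We claim that a probe step preserves the state, and that each commit or hold step applies the map
$$\Pi(\epsilon_1,\epsilon_2)=\varsigma(-\epsilon_1\epsilon_2)^k(\epsilon_1,-\epsilon_2).$$
In a commit or hold step, exactly the $k+1$ nonzero entries survive truncation. Their errors contribute at most $2k2^k\tau\le1/8$ to $\mathrm{err}$. The other contributions are bounded as follows.

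- After a commit step, $\Lambda=\vartheta2^{-k}/((k-1)\kappa')$. The restored bias $-\vartheta$ contributes $(k-1)2^k\kappa'\le1/4$.
- After a hold step, $\Lambda=\Lambda_0$. The restored bias, a new ticket, and a subsequent probe change the preactivation by at most $\vartheta$, $s$, and $k(2^{-k}+\tau)/\kappa\le1/\kappa$, respectively. Together they contribute at most $1/4$.

The total error stays below 1, which proves the claim.

Direct calculation gives $\Pi^2=(-1)^k\mathrm{id}$, so $\Pi^4=\mathrm{id}$. From the end of one commit step to the end of the next, $\Pi$ is applied four times. A scout that has once been a winner is therefore a winner after every later commit step.

The first good ticket creates a winner, and each winner requires a good ticket. After the last commit step, every other scout is idle. ∎

*Proof of Theorem 3.* Under (A), Lemmas 12 and 6 give zero loss for every favorable draw. This covers $\tau$-accurate gradients.

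For empirical gradients, fix $S$ and a favorable draw of $N\le12/q\le12n^k$ tickets. As long as all earlier errors are at most $\tau$, the preceding proofs determine the function $\rho h$ for every neuron at every first-layer step, without reference to the sample. There are at most $2N+O(1)$ distinct such functions.

Apply Hoeffding's inequality to each of them multiplied by $1,x_1,\dots,x_n$, and to the $2^k$ indicators of values of $x_S$. If $m\ge Ck\tau^{-2}\log n$, all these means are within $\tau$ of their expectations with probability at least $0.999$. Induction over the steps gives the first part of (A). The indicators give the second part.

Now apply Lemma 4 with $\bar N=(r-2k)\lfloor T/10\rfloor$. In case (8), this gives the stated probability. In case (9), it gives $0.99$, since $r\ge Ck$.

Finally, suppose only one round is used. Its commit step leaves every bias unchanged, so the bias update can be omitted, and no perturbation remains. Lemma 4 with $\bar N=r-2k$ gives the last assertion. ∎
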